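# The Cost of a Distance-Equivalent Residual for the Strongly Monotone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strongly monotone complementarity problem with a Lipschitz continuous function $F$, one evaluation of $F$ gives the distance $d$ from a point to the solution up to constant factors. We determine how many evaluations this takes when $F$ has only a concave, non-Lipschitz modulus of continuity $\omega$. For deterministic residuals in dimension $n\ge2$, order $n\log(\omega(d)/d)$ evaluations are sufficient as $d\to0$. In the worst case they are also necessary, even though the factors may depend on $F$. With a bounded number of evaluations, the best possible guarantee is a residual lying between multiples of $d$ and $\omega(d)$. An explicit residual with two evaluations achieves this for all $\omega$ at once. A residual that uses one evaluation, and is an error bound for every continuous strongly monotone $F$, is at least of order $d^{1/2}$ along a segment for some linear problem.

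## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad xF(x)=0. \tag{1}$$

Throughout, $F$ is continuous and strongly monotone. The NCP then has a unique solution $\bar x$ [4, Corollary 3.2], and we write $d(x):=\|x-\bar x\|$. Mangasarian and Ren [8] compared $d(x)$ with the residuals

$$r(x):=\|x-(x-F(x))_+\|,\qquad s(x):=\|(-x,-F(x),xF(x))_+\|.$$

For Lipschitz continuous $F$ they proved that $r$ is *distance-equivalent*, that is, it lies between two positive multiples of $d$. See also [13] and [1, Theorem 2.3.3]. Without Lipschitz continuity they proved that $d$ is at most a multiple of $s+s^{1/2}$, and they left the reverse inequality open. Khanh and Minh [6] later sharpened the constants for $r$ and showed that the Lipschitz assumption cannot be dropped for this residual. Kha and Khanh [5] used the normal map to obtain a one-sided bound that needs only continuity.

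These results concern particular residuals. We ask whether *any* residual is distance-equivalent without Lipschitz continuity, and how often it must evaluate $F$. For $n\ge2$, deterministic residuals and a concave modulus of continuity $\omega$, the answers are as follows.

In Section 2 we show that no residual using one evaluation is both an upper bound for all continuous strongly monotone problems and a lower bound for the linear ones. We then give a residual with two evaluations that lies between multiples of $d$ and $\omega(d)$.

Section 3 contains the main result. For non-Lipschitz $\omega$, every error bound for the class with modulus $\omega$ is, on some problem and along a sequence tending to its solution, at least a multiple of

$$2^{-7N/(n-1)}\,\omega(d),$$

where $N$ is the number of evaluations made. Thus no bounded number of evaluations improves on the order attained by two.

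In Section 4 we construct error bounds of size $O(d+2^{-N/(7n)}\omega(d))$. We also construct a distance-equivalent residual that makes at most $7n\log_2(\omega(d)/d)+O(1)$ evaluations without knowing $\omega$.

Section 3 builds on the resisting oracles of Nemirovski and Yudin [10] and on the idea, from Guzmán and Nemirovski [3], of smoothing them locally. Their bounds concern finding an approximate solution, and their hard function depends on the accuracy. A residual only has to estimate a length, and only within a factor that may depend on $F$. We therefore need to hide the length itself, and to do so at infinitely many scales in a single function. Section 4 uses the center of gravity method [7, 12], with a volume argument of the kind used for accuracy certificates in [9].

Our notation follows [8]. The scalar product is written $xy$, the norm is Euclidean unless marked otherwise, and $x_+$ is the componentwise positive part. Let $\mathcal S$ be the class of continuous $F:\mathbb R^n\to\mathbb R^n$ for which some $c>0$ satisfies

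$$(F(x)-F(y))(x-y)\ge c\|x-y\|^2\qquad\text{for all }x,y.$$

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is strictly increasing and satisfies $\omega(at)\le a\omega(t)$ for $a\ge1$. The ratio

$$\kappa(t):=\omega(t)/t\ge1$$

is nonincreasing. We call $\omega$ *non-Lipschitz* if $\kappa(t)\to\infty$ as $t\downarrow0$. An example is the Hölder modulus $t+t^\alpha$ with $0<\alpha<1$. The class $\mathcal S_\omega$ consists of those $F\in\mathcal S$ for which some $L$ satisfies

$$\|F(x)-F(y)\|\le L\,\omega(\|x-y\|)\qquad\text{for all }x,y.$$

## 2 Error Bounds from One and Two Evaluations

We first specify how a residual may be computed. The notions of residual and distance-equivalence are those of [8].

**Definition 2.1**

1. A **scheme** is a deterministic rule which, given $x$, evaluates $F$ at finitely many points and returns a number $e(x)\ge0$. Each point, the decision to stop, and the output are arbitrary functions of $x$ and of the values already seen. The number of evaluations is the **cost** $N(x)$.
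2. The output is a **residual** for $F$ if it vanishes at $\bar x$ and nowhere else.
3. A scheme is **valid** on a class if, for each $F$ in the class, its output is a residual and there is $\tau_2>0$ with $d(x)\le\tau_2e(x)$ for all $x$ near $\bar x$.
4. A scheme is **distance-equivalent** on a class if, for each $F$ in the class, there are $\tau_1,\tau_2>0$ with $\tau_1e(x)\le d(x)\le\tau_2e(x)$ for all $x$.

The scheme $s+s^{1/2}$ has cost one and is valid on $\mathcal S$ [8, Theorem 3.1]. For Lipschitz continuous $F$ it is $O(d^{1/2})$ near $\bar x$. The next theorem shows that the square root cannot be avoided at this cost.

**Theorem 2.1** *Let $n\ge2$, and let $e$ be a scheme of cost at most one that is valid on $\mathcal S$. Then there are $q\in\mathbb R^n$ and $\tau>0$ such that, for $F(z)=z+q$,*

$$e(x)\ge\tau\,d(x)^{1/2}$$

*for all $x$ on some line segment issuing from $\bar x$.*

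**Proof.** For $x>0$ the scheme must evaluate $F$ at $x$. Suppose instead that it evaluates at $p\ne x$, or nowhere, in which case we take any $p\ne x$. The maps $z\mapsto z-x$ and $z\mapsto2z-p-x$ agree at $p$, but $x$ solves the NCP only for the first. So $e$ cannot be a residual for both. Hence $e(x)=\Phi(x,F(x))$ for $x>0$, for some function $\Phi$.

We take $n=2$. For larger $n$, append the components $F_i(z)=z_i-1$ and set $x_i=1$ for $i>2$. For $a,b>0$, the map $z\mapsto(z_1-a,z_2+b)$ has solution $(a,0)$. If the theorem fails, then

$$\liminf_{t\downarrow0}\ t^{-1/2}\,\Phi\big((a,t),(0,b+t)\big)=0\qquad\text{for all }a,b>0.$$

Put $b_k=1+4^{-k}$, $a_1=2$ and $t_0=1$. Given $a_k$, choose $0<t_k\le t_{k-1}/4$ with

$$\Phi\big((a_k,t_k),(0,b_k+t_k)\big)\le4^{-k}t_k^{1/2}, \tag{2}$$

and put $a_{k+1}=a_k-2^{-k-1}t_k^{1/2}$. Then $a_k$ decreases to some $a\ge1$.

Let $\varphi$ and $\psi$ be the continuous functions with $\varphi(t_k)=a_k$ and $\psi(t_k)=b_k$ for $k\ge1$ that are affine on each $[t_{k+1},t_k]$ and constant on $(-\infty,0]$ and on $[t_1,\infty)$. Since

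$$(b_k-b_{k+1})(t_k-t_{k+1})\ge\tfrac9{16}4^{-k}t_k\ge(a_k-a_{k+1})^2,$$

we have $(\varphi')^2\le\psi'$ on every piece. By the Cauchy–Schwarz inequality, the increments over any interval satisfy $(\Delta\varphi)^2\le\Delta\psi\,\Delta t$. The continuous map

$$F(z)=\big(z_1-\varphi(z_2),\ z_2+\psi(z_2)\big)$$

therefore satisfies

$$\Delta F\,\Delta z\ \ge\ (\Delta z_1)^2-\Delta\varphi\,\Delta z_1+(\Delta\varphi)^2+(\Delta z_2)^2\ \ge\ \tfrac34\|\Delta z\|^2 .$$

Thus $F\in\mathcal S$, and its solution is $(a,0)$. The points $x^k=(a_k,t_k)$ tend to this solution. We have $e(x^k)\le4^{-k}t_k^{1/2}$ by (2), while $d(x^k)\ge a_k-a_{k+1}=2^{-k-1}t_k^{1/2}$. This contradicts validity. **Q.E.D.**

A second evaluation removes this obstacle. Define

$$\hat x_i:=\begin{cases}x_i&\text{if }x_i>(F_i(x))_+,\\0&\text{otherwise,}\end{cases}\qquad
\xi_i:=\begin{cases}F_i(\hat x)&\text{if }\hat x_i>0,\\ \min\{F_i(\hat x),0\}&\text{otherwise,}\end{cases}$$

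and

$$\rho(x):=\|x-\hat x\|+\|\xi\|.$$

The vector $\nu:=F(\hat x)-\xi$ is nonnegative and orthogonal to both $\hat x$ and $\xi$. Consequently

$$F(\hat x)(z-\hat x)\ge\xi(z-\hat x)\qquad\text{for all }z\ge0. \tag{3}$$

The vector $\xi$ is the normal map at $\hat x-\nu$, so the first inequality below is essentially that of [5]. Our choice of $\hat x$ gives the other two.

**Theorem 2.2** *For every $F\in\mathcal S$, $\rho$ is a residual, and there is $\lambda\ge1$ such that for all $x$*

$$\min\{1,c\}\,d(x)\le\rho(x),\qquad\|x-\hat x\|\le\lambda\,d(x). \tag{4}$$

*If $F\in\mathcal S_\omega$, then also*

$$\rho(x)\le(1+\lambda)(1+L)\,\omega(d(x)). \tag{5}$$

**Proof.** Since $\hat x\ge0$, we have $F(\bar x)(\hat x-\bar x)\ge0$. With (3) this gives

$$c\|\hat x-\bar x\|^2\le F(\hat x)(\hat x-\bar x)\le\|\xi\|\,\|\hat x-\bar x\|,$$

and the first inequality in (4) follows.

If $\bar x_i>0$, then $F_i(\bar x)=0$, and so $\hat x_i=x_i$ for $x$ near $\bar x$. Hence there is $d_0>0$ such that, when $d(x)\le d_0$, the points $\hat x$ and $x$ differ only in coordinates with $\bar x_i=0$. In that case $\|x-\hat x\|\le d(x)$. When $d(x)>d_0$, we use $\|x-\hat x\|\le\|x\|\le d(x)+\|\bar x\|$. So the second inequality holds with $\lambda=1+\|\bar x\|/d_0$.

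Let $\mu_i=\min\{x_i,F_i(x)\}$, so that $r(x)=\|\mu\|$. If $\hat x_i>0$, then $F_i(x)=\mu_i$. In every case $(-F_i(x))_+\le|\mu_i|$. Since $\min\{\bar x_i,F_i(\bar x)\}=0$, it follows that

$$\|\xi\|\le r(x)+\|F(\hat x)-F(x)\|\le d(x)+\|F(x)-F(\bar x)\|+\|F(\hat x)-F(x)\|.$$

Together with (4), this gives $\rho(\bar x)=0$. For $F\in\mathcal S_\omega$ it gives

$$\rho\le\lambda d+d+L\omega(d)+L\lambda\omega(d),$$

which implies (5). **Q.E.D.**

**Remark.** The residual $\rho$ combines the two properties that [8] obtains from different residuals. It is a global error bound on all of $\mathcal S$, and it is distance-equivalent whenever $F$ is Lipschitz continuous.

## 3 The Cost of a Lower Error Bound

We now bound from below the cost of improving on (5).

**Theorem 3.1** *Let $n\ge2$, let $\omega$ be a non-Lipschitz modulus, and let $e$ be a scheme that is valid on $\mathcal S_\omega$. Then there are a gradient map $F\in\mathcal S_\omega$, a constant $\tau>0$ and points $x^k\to\bar x$, $x^k\ne\bar x$, such that*

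$$e(x^k)\ \ge\ \tau\,2^{-7N(x^k)/(n-1)}\,\omega(d(x^k)). \tag{6}$$

The proof needs two lemmas. The first smooths a maximum by a quadratic term, as in [11], but with a separate weight for each affine function. A *piece* is a pair $(h,\eta)$, where $h$ is affine on $\mathbb R^n$ and $\eta>0$. Its *value* at $z$ is $h(z)$. For a finite nonempty family $H=\{(h_j,\eta_j)\}$, put

$$g_H(z):=\max\Big\{\sum_j\big(\pi_jh_j(z)-\tfrac12\eta_j\pi_j^2\big)\ :\ \pi\ge0,\ \sum_j\pi_j=1\Big\},\qquad M_H(z):=\max_j\big(h_j(z)-\eta_j\big).$$

**Lemma 3.1**

*(a) The function $g_H$ is convex and differentiable. Its gradient is a convex combination of the $\nabla h_j$ and is Lipschitz continuous with constant $\sum_j\|\nabla h_j\|^2/\eta_j$.*

*(b) Let $H'\subset H$ be nonempty. If every piece of $H\setminus H'$ has value less than $M_{H'}(z)$ at $z$, then $g_H=g_{H'}$ near $z$.*

**Proof.** The function $g_H$ is a maximum of affine functions over a compact set, and the maximizer $\pi$ is unique. So $g_H$ is convex and differentiable, with gradient $\sum_j\pi_j\nabla h_j$. Let $\pi$ and $\pi'$ be the maximizers at $z$ and $z'$, and let $w=\nabla g_H(z)-\nabla g_H(z')$. Adding the two optimality conditions gives $\sum_j\eta_j(\pi_j-\pi_j')^2\le w(z-z')$. Also

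$$\|w\|^2\le\Big(\sum_j\|\nabla h_j\|^2/\eta_j\Big)\sum_j\eta_j(\pi_j-\pi_j')^2 .$$

These two inequalities prove (a).

If $\pi_i>0$, optimality gives $h_i(z)-\eta_i\pi_i\ge h_j(z)-\eta_j\pi_j$ for all $j$, so $h_i(z)\ge M_{H'}(z)$. The hypothesis of (b) persists near $z$. There the pieces outside $H'$ have weight zero and can be deleted. **Q.E.D.**

The second lemma answers queries while keeping a whole ray hidden. The slope along the ray can be chosen afterwards. From now on in this section,

$$m:=n-1,\qquad\theta_t:=2^{-7t}.$$

**Lemma 3.2** *Let $n\ge2$. There is a strategy that answers successively presented points $z^1,z^2,\dots\in\mathbb R^n$ with differentiable functions $g_1,g_2,\dots$ and has the following property. For any $T\ge1$, after $mT$ answers there is a vector $p$ with $1\le\|p\|\le\sqrt n$ such that, for every $\gamma\in(0,\theta_T/(6n)]$, some convex function $g$ satisfies:*

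*(i) $g=g_j$ near $z^j$, for $j=1,\dots,mT$;*

*(ii) $|g(0)|\le2$, $\|\nabla g\|\le1$, and $\nabla g$ is Lipschitz continuous with constant $100n^2$;*

*(iii) for each $u\ge3$, $\nabla g=-\gamma p$ near the point $up$, and $up$ is none of $z^1,\dots,z^{mT}$.*

**Proof.** Write $z=(u,y)\in\mathbb R\times\mathbb R^m$. Put

$$a_t=16^{-t},\qquad w_t=8^{-t},\qquad\eta_t=\theta_t/(16n),$$

so that $a_tw_t=\theta_t$. The strategy maintains a growing family of pieces, starting with the *first piece* $(2-u,\,1)$. It works in rounds of $m$ points each.

Round $t$ has a center $\beta^t\in\mathbb R^m$, with $\beta^1=0$. Put $v^t(z)=y-u\beta^t$. At the start of the round, add the $2m$ *walls*

$$\Big(a_t\big(\pm v_i^t-\tfrac32w_tu\big),\ \eta_t\Big),\qquad i=1,\dots,m.$$

When the $j$th point $z$ of the round arrives, choose an index $i$ that maximizes $|v_i^t(z)|$ among the indices not yet used in this round. Choose $\sigma_i=\pm1$ with $\sigma_iv_i^t(z)=|v_i^t(z)|$, and add the *cut*

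$$\Big(a_t\big(\sigma_iv_i^t+\tfrac12w_tu\big)-2j\eta_t,\ \eta_t\Big).$$

Answer with $g_{H'}$, where $H'$ is the current family. At the end of the round every index has a sign, and we put $\beta^{t+1}=\beta^t-w_t\sigma$. Then

$$\|\beta^t\|_\infty\le\tfrac17,\qquad\|\beta^{t'}-\beta^t+w_t\sigma\|_\infty\le\tfrac17w_t\quad\text{for }t'>t. \tag{7}$$

After $T$ rounds let $p=(1,\beta^{T+1})$, so that $1\le\|p\|^2\le n$. Add the *last piece* $(-\gamma\,pz,\ \theta_T/4)$, and let $g=g_H$ for the resulting family $H$.

*Proof of (i).* Let $z=(u,y)$ be a point of round $t\le T$, answered with the family $H'$. Put

$$M=M_{H'}(z),\qquad U=\max\{|u|,\tfrac12\},\qquad V=\|v^t(z)\|_\infty .$$

If $u\ge\frac12$, the cut added for $z$ gives $M\ge\theta_tu/2-(2m+1)\eta_t\ge\theta_tu/4$. If $u<\frac12$, the first piece gives $M\ge1-u\ge U$. The walls give $a_tV\le M+\frac32\theta_tU+\eta_t$, and $\eta_t\le\theta_tU/16$. Hence

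$$0<\theta_tU\le4M,\qquad a_tV\le8M. \tag{8}$$

By Lemma 3.1(b), it suffices to show that every piece added later has value less than $M$ at $z$.

*Case 1: a later cut of round $t$.* By the choice of $i$, its value is at least $2\eta_t$ below that of the cut added for $z$. So it is less than $M$.

*Case 2: a wall or cut of a round $t'>t$.* By (7) and (8), its value is at most

$$a_{t'}\big(V+\tfrac87w_tU+\tfrac32w_{t'}U\big)<\tfrac1{16}(a_tV+2\theta_tU)\le M.$$

*Case 3: the last piece.* By (7), $|pz|\le n(U+V)$. By (8), $\theta_tV\le M$. So its value is at most $\theta_t(U+V)/6\le5M/6$.

*Proof of (ii).* At the origin the first piece has value $2$, and no other piece is positive. So $\frac32\le g(0)\le2$. Each of the $3m$ pieces of round $t$ has $\|\nabla h\|^2\le2a_t^2$, and all gradients of pieces have norm at most one. The first and last pieces each contribute at most one to the constant in Lemma 3.1(a). That constant is therefore at most

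$$2+\sum_{t\ge1}\frac{6m\,a_t^2}{\eta_t}=2+96mn\sum_{t\ge1}2^{-t}\le100n^2.$$

*Proof of (iii).* Let $z=up$ with $u\ge3$, and let $\sigma$ be the sign vector of a round $t\le T$. By (7),

$$\sigma_iv_i^t(z)\le-\tfrac67w_tu,\qquad|v_i^t(z)|\le\tfrac87w_tu .$$

Every wall and cut of round $t$ thus has value at most $-\frac5{14}\theta_tu$. Also $2-u\le-u/3$. So all pieces but the last have value at most $-\theta_Tu/3$. Since $M>0$ in (8), $z$ is not a presented point. For the last piece,

$$-\gamma u\|p\|^2-\theta_T/4\ \ge\ -\theta_Tu/6-\theta_T/4\ >\ -\theta_Tu/3 .$$

Lemma 3.1(b), with $H'$ consisting of the last piece, gives $\nabla g=-\gamma p$ near $z$. **Q.E.D.**

**Proof of Theorem 3.1.** We insert the functions of Lemma 3.2 at ever smaller scales. At each scale we first see the output of the scheme, and only then decide how far to move the solution.

*Step 1: localization.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|z\|\le\frac12$ and $0$ for $\|z\|\ge1$. Given a point $x$, numbers $0<\ell\le R$ and a convex $g$ satisfying (ii), put

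$$P(z)=\ell\,\omega(\ell)\ \chi\Big(\frac{z-x}R\Big)\,g\Big(\frac{z-x}\ell\Big). \tag{9}$$

On the support of $P$ we have $\ell|g|\le3R$. By the product rule, almost everywhere $\nabla^2P$ is the sum of the positive semidefinite matrix $\kappa(\ell)\chi\nabla^2g$ and a matrix of norm $O(\omega(\ell)/R)$. Note that $\omega(\ell)/R\le\kappa(\ell)$. Hence there is $C\ge1$, depending only on $n$, such that for all $z,z'$

$$\begin{gathered}\|\nabla P(z)\|\le C\omega(\ell),\qquad\|\nabla P(z)-\nabla P(z')\|\le C\kappa(\ell)\|z-z'\|,\\(\nabla P(z)-\nabla P(z'))(z-z')\ge-C\,\frac{\omega(\ell)}R\,\|z-z'\|^2.\end{gathered} \tag{10}$$

*Step 2: the stages.* Start with $x^1=(1,\dots,1)$, $F_0(z)=z-x^1$, $Q_0=\emptyset$ and $\ell_0=\frac12$. Stage $k$ begins with a map $F_{k-1}$, a finite set $Q_{k-1}$ and a point $x^k\notin Q_{k-1}$ such that $F_{k-1}(z)=z-x^k$ near $x^k$.

Choose a closed ball $B_k$ with center $x^k$ and radius $0<R_k\le\ell_{k-1}$ on which this identity holds. Take it small enough to miss $Q_{k-1}$ and, if $k>1$, to lie in $B_{k-1}$. Since $\omega$ is non-Lipschitz, we can choose $\ell_k>0$ so small that

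$$\frac{C\omega(\ell_k)}{R_k}\le2^{-k-1},\quad\omega(\ell_k)\le\tfrac12\omega(\ell_{k-1}),\quad\kappa(\ell_k)\ge2\kappa(\ell_{k-1}),\quad\theta_1\kappa(\ell_k)\ge18n. \tag{11}$$

In particular $\ell_k\le\omega(\ell_k)\le R_k/4$. Let $T_k$ be the largest $T$ with $\theta_T\kappa(\ell_k)\ge18n$.

Run the scheme on the input $x^k$. When it asks for a value at $z$, present $(z-x^k)/\ell_k$ to the strategy of Lemma 3.2, which is started afresh at each stage. Reply with $F_{k-1}(z)+\nabla P(z)$, where $P$ is formed by (9) from $x^k$, $\ell_k$, $R_k$ and the strategy's answer. There are two possibilities.

* The scheme asks for evaluation number $mT_k+1$. We stop the run, call the stage *interrupted*, and put $T=T_k$ and $u_k=3$.
* The scheme returns a number $e_k$ after $N\le mT_k$ evaluations. Put $T=\max\{1,\lceil N/m\rceil\}\le T_k$, and present arbitrary further points until $mT$ have been answered. Put
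$$D_k=\frac{\theta_T\,\omega(\ell_k)}{6n}\ge3\ell_k,$$
and let $J_k$ be one plus the number of earlier far stages. If $e_k<D_k/J_k$, call the stage *far* and put $u_k=D_k/\ell_k$. Otherwise call it *near* and put $u_k=3$.

In all cases $u_k\ge3$ and $\gamma:=u_k/\kappa(\ell_k)\le\theta_T/(6n)$. Take $p$ and $g$ from Lemma 3.2, form $P_k$ from $g$ by (9), and put

$$F_k=F_{k-1}+\nabla P_k,\qquad x^{k+1}=x^k+\ell_ku_kp .$$

Let $Q_k$ consist of $Q_{k-1}$ and the points at which we replied in this stage. By (i), $F_k$ agrees with these replies.

We have $\|x^{k+1}-x^k\|\le\omega(\ell_k)<R_k/2$. So the cutoff equals one near $x^{k+1}$, and (iii) gives there

$$F_k(z)=z-x^k-\omega(\ell_k)\gamma p=z-x^{k+1}.$$

Moreover $x^{k+1}\notin Q_k$, by (iii) and because $B_k$ misses $Q_{k-1}$. Thus the next stage can begin.

*Step 3: the limit.* By (10) and (11), the maps $F_k$ converge uniformly to a gradient map $F$ that is strongly monotone with $c=\frac12$. If $\|z-z'\|=\varepsilon>0$, summing two geometric series gives

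$$\|F(z)-F(z')\|\le\varepsilon+\sum_{\ell_k\ge\varepsilon}C\kappa(\ell_k)\,\varepsilon+\sum_{\ell_k<\varepsilon}2C\omega(\ell_k)\le(1+6C)\,\omega(\varepsilon).$$

So $F\in\mathcal S_\omega$. The balls $B_k$ shrink to a point $\bar x>0$, and $F(\bar x)=\lim F_{k-1}(x^k)=0$. Hence $\bar x$ is the solution of the NCP. Since $\|\bar x-x^{k+1}\|\le R_{k+1}\le\ell_k$,

$$\tfrac12u_k\ell_k\le d(x^k)\le2\sqrt n\,u_k\ell_k. \tag{12}$$

For $i>k$, the support of $P_i$ lies in $B_{k+1}$, which misses $Q_k$. So $F=F_k$ near every point of $Q_k$. The run of stage $k$ is therefore the true run of the scheme on $F$ with input $x^k$, or an initial part of it if the stage was interrupted.

*Step 4: the estimate.* Validity gives $d(x^k)\le\tau_2e(x^k)$ for large $k$. At a far stage, (12) gives $e(x^k)<2d(x^k)/J_k$. So there are only finitely many far stages, and $J_k\le J$ for some $J$. For all large $k$ we thus have $u_k=3$, and (12) yields

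$$\ell_k\le d(x^k),\qquad\omega(d(x^k))\le6\sqrt n\,\omega(\ell_k). \tag{13}$$

At a near stage $T\le N(x^k)/m+1$, so

$$e(x^k)\ge\frac{D_k}J\ge\frac{2^{-7N(x^k)/m}\,\omega(\ell_k)}{768\,nJ}.$$

At an interrupted stage $N(x^k)>mT_k$, and the maximality of $T_k$ gives

$$2^{-7N(x^k)/m}\,\omega(\ell_k)\le\theta_{T_k}\kappa(\ell_k)\,\ell_k\le2304\,n\,\ell_k\le2304\,n\,\tau_2\,e(x^k).$$

In both cases (6) follows from (13), once finitely many $k$ are discarded. **Q.E.D.**

**Corollary 3.1** *Let $n\ge2$, let $\omega$ be a non-Lipschitz modulus, and let $e$ be valid on $\mathcal S_\omega$.*

*(a) If the cost is bounded near $\bar x$ for each $F\in\mathcal S_\omega$, then for some $F\in\mathcal S_\omega$*

$$\limsup_{x\to\bar x}\frac{e(x)}{\omega(d(x))}>0 .$$

*(b) If $e$ is distance-equivalent on $\mathcal S_\omega$, then for some $F\in\mathcal S_\omega$*

$$\limsup_{x\to\bar x}\frac{N(x)}{\log_2\kappa(d(x))}\ge\frac{n-1}7 .$$

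**Proof.** Part (a) is (6) with $N(x^k)$ bounded. For (b), combine (6) with $\tau_1e\le d$ to obtain

$$\frac{7N(x^k)}{n-1}\ge\log_2\big(\tau\tau_1\kappa(d(x^k))\big),$$

and recall that $\kappa(d(x^k))\to\infty$. **Q.E.D.**

**Remark.** For $n\ge2$, the class $\mathcal S_\omega$ thus has a distance-equivalent residual of bounded cost exactly when $\kappa$ is bounded. This is the Lipschitz case treated in [8].

The hard function has $c=\frac12$ and a constant $L$ that depends only on $n$, so telling the scheme these constants does not help. Each reply in the proof is also correct on a neighborhood of the query point. Theorem 3.1 therefore remains true if an evaluation reveals the germ of $F$, including any Jacobian or generalized Jacobian.

## 4 The Error Bounds $\rho_N(x)$ and $\rho_*(x)$

We now refine $\rho$ by further evaluations. Fix $F\in\mathcal S$ and $x$, and compute $\hat x$ and $\xi$. If $\xi=0$, then $\hat x=\bar x$, and both schemes below return $\rho(x)=d(x)$. Assume from now on that $\xi\ne0$.

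Let $z^*$ solve the NCP for the proximal regularization [14]

$$G(z):=F(z)+z-\hat x,$$

and put $\delta:=\|x-\hat x\|+\|\hat x-z^*\|$. Adding the inequalities $G(z^*)(\bar x-z^*)\ge0$ and $F(\bar x)(z^*-\bar x)\ge0$ gives

$$(\hat x-z^*)(z^*-\bar x)\ge c\|z^*-\bar x\|^2.$$

Hence $\|\hat x-z^*\|\le\|\hat x-\bar x\|\le(1+1/c)\|\hat x-z^*\|$. By (4),

$$\frac c{1+c}\,d(x)\le\delta\le(2\lambda+1)\,d(x). \tag{14}$$

It therefore suffices to estimate $\delta$. Strong monotonicity of $G$ gives

$$G(z)(z-z^*)\ge\|z-z^*\|^2\qquad\text{for all }z\ge0. \tag{15}$$

Taking $z=\hat x$ and using (3), we find that $\|\hat x-z^*\|\le\|\xi\|$, so that $\delta\le\rho(x)$. We also find that $z^*$ lies in

$$W:=\{z\ge0:\ F(\hat x)(z-\hat x)\le0\}.$$

For a radius $R>0$, let $K_0=\{z\in W:\|z-\hat x\|\le R\}$. This convex set has nonempty interior, because for small $t>0$ the point $\hat x-t\xi$ is nonnegative and satisfies the other two constraints strictly. Let $z^i$ be the center of gravity of $K_{i-1}$, and define

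$$\begin{aligned}K_i&:=\{z\in K_{i-1}:\ G(z^i)(z-z^i)\le0\},\\S_j&:=\{z\in W:\ G(z^i)(z^i-z)\ge\|z^i-z\|^2\ \text{ for }i=1,\dots,j\},\\e_j&:=\|x-\hat x\|+\max_{z\in S_j}\|z-\hat x\|.\end{aligned}$$

For $j\ge1$ the set $S_j$ is compact and is determined by $j+2$ evaluations of $F$. It contains $z^*$ by (15). Therefore

$$\delta\le e_j\le\delta+\operatorname{diam}S_j. \tag{16}$$

**Lemma 4.1** *Let $\Omega=R+\|\xi\|+\max_{z\in K_0}\|F(z)-F(\hat x)\|$. If $\|\hat x-z^*\|\le R/2$, then for $j\ge1$*

$$\operatorname{diam}S_j\le16\cdot2^{-2j/(7n)}\,\Omega .$$

**Proof.** If $G(z^i)=0$ for some $i\le j$, then $S_j$ is a single point. Otherwise we use Grünbaum's theorem [2]: a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-\exp(-1)<2^{-4/7}$ of its volume. Thus

$$\operatorname{vol}K_j\le\varepsilon^n\operatorname{vol}K_0,\qquad\varepsilon:=2^{-4j/(7n)}.$$

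By (3), $-R\|\xi\|\le F(\hat x)(y-\hat x)\le0$ for $y\in K_0$. It follows that

$$G(z^i)(y'-y)\le R\|\xi\|+2R\,\|G(z^i)-F(\hat x)\|\le2R\Omega\qquad\text{for }y,y'\in K_0.$$

Let $y\in K_0$ and $\varepsilon<\varepsilon'<1$. The set $y+\varepsilon'(K_0-y)\subset K_0$ has larger volume than $K_j$. So one of its points $y+\varepsilon'(y'-y)$ is cut off at some step $i\le j$, which means that $G(z^i)(z^i-y)<\varepsilon'G(z^i)(y'-y)$. Letting $\varepsilon'\downarrow\varepsilon$, we obtain

$$\min_{i\le j}\,G(z^i)(z^i-y)\le2\varepsilon R\Omega\qquad\text{for all }y\in K_0. \tag{17}$$

Now let $z\in S_j$ with $D:=\|z-z^*\|>0$. Put $t=\min\{\frac12,\frac R{2D}\}$ and $y=z^*+t(z-z^*)$. Then $y\in K_0$, and for every $i\le j$

$$G(z^i)(z^i-y)\ge(1-t)\|z^i-z^*\|^2+t\|z^i-z\|^2\ge t(1-t)D^2\ge\tfrac12tD^2 .$$

By (17), either $D^2\le8\varepsilon R\Omega$ or $D\le8\varepsilon\Omega$. Since $R\le\Omega$, in both cases $D\le8\varepsilon^{1/2}\Omega$. **Q.E.D.**

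If $F\in\mathcal S_\omega$ and $\|\xi\|\le\omega(R)$, then

$$\Omega\le(L+2)\,\omega(R). \tag{18}$$

Our first choice of $R$ shows that the exponent in (6) is correct up to an absolute factor.

**Theorem 4.1** *For each modulus $\omega$ and integer $N\ge3$ there is a scheme $\rho_N$ of cost at most $N$ with the following property. For every $F\in\mathcal S_\omega$ there is a constant $C$, independent of $N$ and $x$, such that*

$$\frac c{1+c}\,d(x)\le\rho_N(x)\le C\Big(d(x)+2^{-N/(7n)}\,\omega(d(x))\Big).$$

**Proof.** Put $j=N-2$ and $\eta=2^{-j/(7n)}\le2\cdot2^{-N/(7n)}$. Define $R$ by $\omega(R/2)=\rho(x)/\eta$, and let

$$\rho_N(x):=\min\{\rho(x),e_j\}.$$

Both numbers are at least $\delta$, so the left inequality follows from (14).

If $\|\hat x-z^*\|>R/2$, then

$$\rho(x)=\eta\,\omega(R/2)\le\eta\,\omega(\delta)\le(2\lambda+1)\,\eta\,\omega(d(x)).$$

Otherwise Lemma 4.1 applies. So does (18), because $\|\xi\|\le\rho(x)\le\omega(R)$. With (16) they give

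$$e_j\le\delta+16(L+2)\,\eta^2\omega(R)\le\delta+32(L+2)\,\eta\,\rho(x).$$

The right inequality now follows from (5) and (14). **Q.E.D.**

A second choice of $R$ needs no knowledge of $\omega$. Take $R=2\|\xi\|$, stop at the first $j\ge1$ with $\operatorname{diam}S_j\le e_j/2$, and return $\rho_*(x):=e_j$.

**Theorem 4.2** *The scheme $\rho_*$ is distance-equivalent on $\mathcal S$. If $F\in\mathcal S_\omega$ for a modulus $\omega$, there is a constant $C$ such that its cost satisfies*

$$N(x)\le7n\log_2\kappa(d(x))+C\qquad\text{for all }x\ne\bar x .$$

**Proof.** Lemma 4.1 applies because $\|\hat x-z^*\|\le\|\xi\|=R/2$. Since $\xi\ne0$, we have $x\ne\bar x$, and so $\delta>0$. By (16), the scheme stops no later than the first $j\ge1$ with

$$2^{2j/(7n)}\ge32\,\Omega/\delta. \tag{19}$$

When it stops, (16) gives $\delta\le\rho_*(x)\le2\delta$. Distance-equivalence follows from (14).

Now let $F\in\mathcal S_\omega$, and write $d=d(x)$ and $A=2(1+\lambda)(1+L)$. By (5), $R\le A\kappa(d)\,d$. Hence

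$$\omega(R)\le A\kappa(d)\,\omega(d)=A\kappa(d)^2d.$$

By (14) and (18), the right side of (19) is at most a constant times $\kappa(d)^2$. Taking logarithms gives the bound on the cost. **Q.E.D.**

**Remark.** Let $n\ge2$ and $\omega(t)=t+t^\alpha$ with $0<\alpha<1$. By Corollary 3.1 and Theorem 4.2, the worst-case cost of distance-equivalence as $d\to0$ is $(1-\alpha)\,n\log(1/d)$, up to absolute factors. For fixed $\alpha$, this is the order of the number of evaluations that the center of gravity method uses to compute a point of accuracy $d$.

**Remark.** The assumption $n\ge2$ in Theorem 3.1 is necessary. For $n=1$, the sign of $G$ at $(\hat x-2^{-j}\xi)_+$ decides whether $|\hat x-z^*|>2^{-j}|\xi|$. Doubling and then bisecting on $j$ finds the least $j\ge1$ with

$$2^{-j}|\xi|<\max\{|\hat x-z^*|,\,|x-\hat x|\}$$

in $O(1+\log j)$ evaluations. The number $|x-\hat x|+2^{1-j}|\xi|$ lies between $\delta$ and $3\delta$. For $F\in\mathcal S_\omega$, (5) and (14) give $j\le\log_2\kappa(d)+O(1)$. So on the line distance-equivalence costs only $O(\log(2+\log\kappa(d)))$ evaluations.

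## 5 Conclusions

In two or more dimensions, the Lipschitz assumption behind the equivalence theorem of [8] cannot be weakened to a non-Lipschitz modulus by changing to another deterministic residual of bounded cost. Two evaluations already give the best order, $\omega(d)$, that bounded cost allows. Closing the gap between $d$ and $\omega(d)$ takes order $n\log(\omega(d)/d)$ evaluations in the worst case.

We have counted only evaluations of $F$. The residual $\rho$ needs little other work, but $\rho_N$ and $\rho_*$ require centers of gravity and diameters of convex sets and are not proposed as practical tests. It remains open whether their cost can be matched with inexpensive arithmetic, whether Theorem 3.1 holds for randomized schemes, and what the sharp coefficient between $(n-1)/7$ and $7n$ is.

## References

[1] F. Facchinei & J.-S. Pang: "Finite-Dimensional Variational Inequalities and Complementarity Problems", Springer, New York 2003.

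[2] B. Grünbaum: "Partitions of mass-distributions and of convex bodies by hyperplanes", Pacific Journal of Mathematics 10, 1960, 1257-1261.

[3] C. Guzmán & A. Nemirovski: "On lower complexity bounds for large-scale smooth convex optimization", Journal of Complexity 31, 2015, 1-14.

[4] P. T. Harker & J.-S. Pang: "Finite-dimensional variational inequality and nonlinear complementarity problems: A survey of theory, algorithms and applications", Mathematical Programming 48, 1990, 161-220.

[5] P. T. Kha & P. D. Khanh: "Variational inequalities governed by merely continuous and strongly pseudomonotone operators", arXiv:1807.11292, 2018.

[6] P. D. Khanh & B. N. Minh: "Error bounds for strongly monotone and Lipschitz continuous variational inequalities", Optimization Letters 12, 2018, 971-984.

[7] A. Yu. Levin: "On an algorithm for the minimization of convex functions", Soviet Mathematics Doklady 6, 1965, 286-290.

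[8] O. L. Mangasarian & J. Ren: "New error bounds for the nonlinear complementarity problem", Computer Sciences Technical Report 1202, University of Wisconsin, Madison, December 1993.

[9] A. Nemirovski, S. Onn & U. G. Rothblum: "Accuracy certificates for computational problems with convex structure", Mathematics of Operations Research 35, 2010, 52-78.

[10] A. S. Nemirovski & D. B. Yudin: "Problem Complexity and Method Efficiency in Optimization", Wiley, New York 1983.

[11] Yu. Nesterov: "Smooth minimization of non-smooth functions", Mathematical Programming 103, 2005, 127-152.

[12] D. J. Newman: "Location of the maximum on unimodal surfaces", Journal of the ACM 12, 1965, 395-398.

[13] J.-S. Pang: "A posteriori error bounds for the linearly-constrained variational inequality problem", Mathematics of Operations Research 12, 1987, 474-484.

[14] R. T. Rockafellar: "Monotone operators and the proximal point algorithm", SIAM Journal on Control and Optimization 14, 1976, 877-898.
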